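\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}

\title{Learning Human Preferences without Exploration:\\ Regret Inversely Proportional to the Path Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

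\begin{document}
\maketitle

\begin{abstract}
A network is operated under time-varying constraints, and the convex costs of its users are estimated from sporadic, noisy ratings. The operator optimizes the current estimate and never experiments. Earlier analyses of this scheme leave the estimation error as an unknown term. We bound it in closed loop, for nonparametric costs and deterministic constraint sequences. If the optimal inputs sweep at a steady pace, with path length $\Phi^T$ over $T$ periods, the dynamic regret is at most $T/\Phi^T$ plus statistical and time-discretization terms, up to logarithms. For periodic constraints, the statistical term cannot be improved by any policy, even one that explores. For a shape-constrained Gaussian process with squared exponential kernel it is $T^{o(1)}$, so the regret can be far below $\sqrt T$. We also show that the term $T/\Phi^T$ is essentially unavoidable for this scheme. Updates of the estimate cancel slow motion of the constraints and hold the input at the point already rated. Thus time variation, which existing bounds treat only as a cost, is what makes the scheme learn.
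\end{abstract}

\section{Introduction}

Many networked systems are steered along the solution of an optimization problem that changes over time~\cite{survey}. When the cost is the discomfort of the people using the systems, it has to be learned from them. Ospina, Simonetto and Dall'Anese~\cite{osd} proposed to estimate each cost from occasional ratings, using a Gaussian process (GP) with constrained curvature~\cite{wb}, and to optimize the posterior mean as if it were the truth. This design is attractive because no user is ever given a deliberately poor setpoint.

The regret bound of~\cite{osd} increases with the path length $\Phi^T$ of the optimizers and with the accumulated error of the estimated gradients. The second quantity is not shown to be small, and it need not be. Ratings are collected only where the estimate sends the system, and ratings at a single point do not determine a slope. One may hope that moving constraints spread the ratings. However, the input depends on the estimate as well as on the constraints, and the estimate moves too.

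This paper analyzes that feedback loop. The estimate does cancel the motion of the constraints, but it can do so only over a bounded amount of path length, up to logarithms. The resulting price of not exploring is $T/\Phi^T$.

\emph{Contributions}. C1) We prove a regret bound with no unknown error term, for general convex constraints (Theorem~\ref{th:main}). It holds for the posterior mean under any sufficiently regular shape-constrained prior, and for every fixed cost when a constrained spline is used. Its excitation hypothesis concerns the problem data only. C2) For equality constraints, we show that the price of not exploring is set by the speed of the motion, even if its amplitude is small (Theorem~\ref{th:speed}). C3) We prove a nearly matching lower bound for the posterior mean (Theorem~\ref{th:trap}). The regret can even be linear for a reference signal whose dispersion grows polynomially. C4) We show that, for periodic constraints and a polynomial range of periods, exploration improves the worst-case regret by at most logarithmic factors (Theorem~\ref{th:stone}).

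\emph{Prior works}. Guarantees for optimization with user feedback have relied on optimistic exploration~\cite{sdmb}, or on quadratic costs and persistently exciting iterates~\cite{nsfn}. Algorithms for contextual convex bandits also explore~\cite{alpt}. In a static problem, no policy has worst-case regret below order $\sqrt T$, even for quadratic costs~\cite{shamir}.

That optimizing an estimate can stop learning is classical in parametric models~\cite{lr,kz}. Positive results for greedy policies in linear bandits use fresh randomness in the contexts~\cite{bbk,kannan}, and~\cite{sxz} characterizes asymptotic success for finite model classes. Economists have studied when Bayesian experimenters learn in the limit, including through local slope information~\cite{ek,abhj}. We are not aware of an earlier regret rate for exploration-free learning of nonparametric costs under deterministic, slowly varying constraints.

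Several of our tools are borrowed. Treating closed-loop estimates as martingales goes back at least to~\cite{ek,kumar}. The confidence set and the spline follow~\cite{dumbgen,dkm}. Theorem~\ref{th:stone} adapts the standard lower bound for estimating a derivative~\cite{stone}. The moment condition in Theorem~\ref{th:trap} is the one that governs random linear recursions~\cite{kesten}.

Section~II states the problem and Section~III the algorithm. Section~IV contains the results and proofs, Section~V applies them to demand response, and Section~VI concludes.\footnote{\textit{Notation:} $\|\cdot\|$ is the Euclidean norm, $T\ge2$, and $\ell:=20\ln(NT)$ with $N$ the number of users. Unless stated otherwise, $c,C,c_1,C_1,\dots$ are positive constants that depend only on the parameters $N,r,\gamma,L,B,\sigma,\kappa$ introduced below. The symbol $\tO$ hides a factor $C\ell^{C}$.}

\section{Problem Statement}

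There are $M$ systems with inputs $x_m\in[0,1]$, and $N\ge M$ users. User $i$ interacts with system $m(i)$, and every system has a user. A known operating cost is treated as a user whose cost is not uncertain. For a \emph{profile} of costs $g=(g_1,\dots,g_N)$, let
\begin{equation}
f_g(\bx):=\sum_{i=1}^N g_i(x_{m(i)}),\qquad \bx^t(g):=\arg\min_{\bx\in\cK^t}f_g(\bx).
\end{equation}
The sets $\cK^t\subseteq[0,1]^M$ form a deterministic sequence and are nonempty, compact and convex. As in~\cite{osd}, they encode local limits and constraints on a network output $\mathbf y^t=\bA^t\bx+\mathbf B^t\mathbf w^t$. The true profile is $U$, and $\bx^{t*}:=\bx^t(U)$. The dynamic regret of the applied inputs $\bx^t$ and the path length are
\begin{equation}
\Reg_T:=\sum_{t=1}^T\big(f_U(\bx^t)-f_U(\bx^{t*})\big),\qquad \Phi^T:=\sum_{t<T}\|\bx^{t+1*}-\bx^{t*}\|.
\end{equation}

In each period, each user independently gives a rating with probability $p$. Its value is
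\begin{equation}
z_i^t=a_i+U_i(x^t_{m(i)})+\sigma\zeta_i^t ,
\end{equation}
where the $\zeta_i^t$ are independent standard normal variables. The baseline $a_i$ is either zero, as in~\cite{osd}, or an unknown constant. In the second case only differences between ratings of the same user are used, which amounts to a flat prior on $a_i$. We write $\cF_t$ for the information used before period $t$.

Decisions depend only on derivatives, so estimates are taken modulo additive constants. Fix an integer $r\ge2$, and let $\cH$ be the Hilbert space of profiles with the first of the norms
\[
\|g\|_\cH^2:=\sum_{i}\sum_{j=1}^r\int_0^1 \big(g_i^{(j)}\big)^2,\qquad |g|_k:=\max_i\max_{1\le j\le k}\|g_i^{(j)}\|_\infty .
\]
Note that $|g|_{r-1}\le2\|g\|_\cH$. The \emph{admissible} profiles form a closed convex set $\cU=\cU_1\times\dots\times\cU_N\subset\cH$. All of them satisfy the shape constraint
\begin{equation}\label{eq:shape}
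0<\gamma\le g_i''\le L\quad\text{on }[0,1].
\end{equation}

\section{Exploration-Free Online Algorithm}

\subsection{Shape-Constrained Learning}

Our main estimator is the \emph{posterior mean} under a product prior on $\cU$,
\begin{equation}\label{eq:pm}
\hat U^t:=\E[U\mid\cF_t]\in\cU .
\end{equation}
The posterior factorizes, so each user can compute a component of~\eqref{eq:pm} from her own ratings. The leading example is the \emph{shape-constrained GP}: a GP with squared exponential kernel, conditioned on a set $\cU_i$ of positive probability.

The second estimator needs no prior, only a smoothness bound $B$. A \emph{grid interval} is a closed subinterval of $[0,1]$ whose endpoints are multiples of $2^{-\lceil2\log_2T\rceil}$. Consider the ratings of user $i$ given before period $\tau$ at inputs in a grid interval $I$, and let $n_{i,I}^\tau$ be their number. Let $\cC^t$ be the set of $g\in\cU$ with $|g|_r\le B\sqrt\ell$ for which there are constants $a_1',\dots,a_N'$ such that
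\begin{equation}\label{eq:test}
\big|\text{average of } z_i-a_i'-g_i \text{ over these ratings}\big|\le\sigma\sqrt{2\ell/n^\tau_{i,I}}
\end{equation}
for all $i$, $I$ and $\tau\le t$ with $n^\tau_{i,I}\ge1$. The sets $\cC^t$ are closed, convex, $\cF_t$-measurable and decreasing. The \emph{constrained spline} is
\begin{equation}\label{eq:sp}
\hat U^t:=\arg\min_{g\in\cC^t}\|g\|_\cH ,
\end{equation}
with the previous estimate kept if $\cC^t$ is empty.

\subsection{Input Updates}

The operator applies one of the updates
\begin{align}
\bx^t&=\bx^t(\hat U^t),\label{eq:exact}\\
\bx^{t+1}&=\mathrm{proj}_{\cK^t}\Big\{\bx^t-\tfrac1{NL}\nabla f_{\hat U^t}(\bx^t)\Big\}.\label{eq:pg}
\end{align}
Update~\eqref{eq:exact} is always feasible. Update~\eqref{eq:pg} starts anywhere in $[0,1]^M$ and takes one step per period. It needs one slope from each user and a measurement of $\mathbf y^t$, which determines $\cK^t$ without knowledge of $\mathbf w^t$; see~\cite{haberle}. Its distance from feasibility is at most the Hausdorff distance between consecutive sets $\cK^t$.

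\begin{remark}
The method of~\cite{osd} enforces~\eqref{eq:shape} at finitely many points and tracks~\eqref{eq:exact} by a primal-dual iteration. We enforce~\eqref{eq:shape} on the whole interval and study~\eqref{eq:exact} and~\eqref{eq:pg}. That particular primal-dual iteration is not analyzed here.
\end{remark}

\section{Performance Analysis}

\begin{assumption}\label{as:cost}
With estimator~\eqref{eq:pm}, $U$ is drawn from the prior and $\E\exp(|U|_r^2/B^2)\le2$. With estimator~\eqref{eq:sp}, $U$ is any fixed element of $\cU$ with $|U|_r\le B$.
\end{assumption}

By Fernique's theorem, the shape-constrained GP satisfies Assumption~\ref{as:cost} for every $r$, with $B$ depending on $r$.

\begin{assumption}\label{as:move}
The horizon consists of $T/W$ consecutive \emph{windows} of $W$ periods. There are $\nu,s>0$ with $\nu W\le\kappa s$ such that, for every $g\in\cU$:
(i) $\|\bx^{t+1}(g)-\bx^t(g)\|\le\nu$ for all $t$;
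(ii) in each window and for each $m$, the largest and smallest values of $x_m^t(g)$ differ by at least $s$.
\end{assumption}

This assumption does not involve the iterates. It allows constraints to become inactive, and inputs to rest or saturate, during part of each window. It implies $\nu T/\kappa\le\Phi^T\le\nu T$, so
\begin{equation}\label{eq:phi}
W/s\asymp1/\nu\asymp T/\Phi^T .
\end{equation}
The last assumption is used only in Theorems~\ref{th:speed} and~\ref{th:trap}.

\begin{assumption}\label{as:affine}
We have $r\ge3$ and $\cK^t=\{\bx\in[0,1]^M:\bA\bx=\mathbf b^t\}$. Moreover, $\bx^t(g)\in(0,1)^M$ for all $t$ and all $g\in\cU$.
\end{assumption}

In that case, let the columns of $\bZ$ be an orthonormal basis of $\ker\bA$, and define the sensitivity matrix $\bS(g,\bx):=\bZ(\bZ^\top\nabla^2f_g(\bx)\bZ)^{-1}\bZ^\top$.

\subsection{Dynamic Regret}

Set $\theta=0$ if $\cK^{t+W}=\cK^t$ for all $t$, and $\theta=1$ otherwise. Define
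\begin{equation}
\mathcal R:=T\,(pT)^{-\frac{2r-2}{2r+1+\theta}}+T\nu^{2r-2}.
\end{equation}
The first term is statistical. The second arises because a sweep samples the inputs only at spacing about $\nu$.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:cost} and~\ref{as:move} hold, with $W$ at least a sufficiently large constant. For either estimator, update~\eqref{eq:exact} satisfies
\begin{equation}\label{eq:main}
\E[\Reg_T]=\tO\Big(\frac W{s^2}+\frac1{ps^3}+\mathcal R\Big).
\end{equation}
Update~\eqref{eq:pg} satisfies the same bound with $T\nu^2$ added.
\end{theorem}

For a fixed amplitude $s$, the first term is of order $T/\Phi^T$ by~\eqref{eq:phi}. The next result shows that this remains true for small amplitudes.

\begin{theorem}\label{th:speed}
Suppose in addition that Assumption~\ref{as:affine} holds and $ps^5\ge\ell^2\nu$. Then the posterior mean with update~\eqref{eq:exact} satisfies
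\begin{equation}
\E[\Reg_T]=\tO\big(1/\nu+\mathcal R\big),\qquad\text{where } 1/\nu\asymp T/\Phi^T .
\end{equation}
\end{theorem}

Two consequences are worth stating.

\noindent$\bullet$ \emph{The shape-constrained GP:} Let $p$ and $s$ be fixed, and let $\Phi^T\asymp T^{\phi}$ with $0<\phi<1$. Since $r$ is arbitrary, update~\eqref{eq:exact} has expected regret at most $T^{1-\phi+o(1)}$. For $\phi>1/2$ this is below the order $\sqrt T$ of the static problem.

\noindent$\bullet$ \emph{Periodic constraints:} Let $s$ be fixed and $(pT)^{1/(2r+1)}\le W\le T(pT)^{-\frac{2r-2}{2r+1}}$. Then update~\eqref{eq:exact} has expected regret $\tO\big(T(pT)^{-\frac{2r-2}{2r+1}}\big)$. Theorem~\ref{th:stone} shows that this rate is optimal among all policies.

\subsection{Lower Bounds}

A long pause in the constraints obviously delays learning. The next theorem shows that steady, slow motion delays it almost as much. Let $\nu_t:=\sup_{g\in\cU}\|\bx^{t+1}(g)-\bx^t(g)\|$, and let $\zeta$ be standard normal.

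\begin{theorem}\label{th:trap}
Let Assumptions~\ref{as:cost} and~\ref{as:affine} hold, and use the posterior mean with update~\eqref{eq:exact}. Suppose that only the cost of user $1$ is uncertain, that $m(1)=1$, and that her baseline is unknown. Put
\[
\beta:=S_{11}(\hat U^1,\bx^1)\,\Var\big(U_1'(x_1^1)\big)/\sigma ,
\]
and let $\alpha\in(1/2,1)$ satisfy $\E|1+\beta\zeta|^\alpha<1$. There is $c>0$, depending only on the model at time $1$ and on $\alpha$, such that the expected regret in period $t$ is at least $c$ whenever $\sum_{\tau<t}\nu_\tau^\alpha\le c$. The constant does not depend on $p$. In particular, if $\nu_t\le\nu$ for all $t$, then for some $c'>0$ with the same dependence,
\begin{equation}
\E[\Reg_T]\ge c'\min\{T,\nu^{-\alpha}\}.
\end{equation}
\end{theorem}

The exponent is very close to one when $\beta$ is moderately small. Indeed, Taylor's formula on $[-1,1]$, concavity on $(1,\infty)$ and $|1+y|^\alpha\le|y|$ on $(-\infty,-1)$ give
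\[
|1+y|^\alpha\le1+\alpha y-\tfrac{\alpha(1-\alpha)}8y^2\mathbf 1\{|y|\le1\}+2|y|\mathbf 1\{y<-1\}.
\]
For $0<\beta\le1/5$, the moment condition therefore holds if $\alpha(1-\alpha)>9\beta^{-1}e^{-1/(2\beta^2)}$. The value $\alpha=0.999$ is always allowed in this range, and any $\alpha<1$ is allowed for small enough $\beta$.

\begin{remark}
Take $p=1$ and a reference that moves monotonically at speed $\nu$. If the estimate were held fixed, a straight-line fit to $t$ ratings would have slope error of order $\nu t+(\nu^2t^3)^{-1/2}$. This is small for $\nu^{-2/3}\ll t\ll\nu^{-1}$. By Theorem~\ref{th:trap}, updating after every rating postpones learning until nearly $\nu^{-1}$. Excitation in the problem data thus does not imply excitation of the iterates.
\end{remark}

The last result uses the following \emph{two-system network}. Each system has one user, and $x_1+x_2=b^t\in[1/2,3/2]$. The cost $U_2(x)=x^2/2$ is known, and
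\[
\cU_1=\{g:\ 1/2\le g''\le2,\ |g'(x)-x|\le1/8\text{ on }[0,1]\}.
\]
Optimal inputs are within $1/16$ of $b^t/2$ and are nondecreasing in $b^t$. For even $W$, the \emph{triangular reference} moves from $1/2$ to $3/2$ and back in $W$ equal steps. It satisfies Assumption~\ref{as:move} with $\nu=2/W$ and $s=3/8$.

\begin{theorem}\label{th:stone}
Consider the two-system network with the triangular reference. Let $pT\ge1$ and $W\ge32(pT)^{1/(2r+1)}$. There is a prior on $\cU$ with $|U|_r\le2$ under which every causal policy with feasible inputs has
\[
\E[\Reg_T]\ge c\,T(pT)^{-\frac{2r-2}{2r+1}} .
\]
\end{theorem}

\subsection{Proofs of the Results}

Let $t_k$ be the first period of window $k$. In that window, define the \emph{planned path}, the movement of the estimate, and the slope error by
\[
\bxi^t:=\bx^t(\hat U^{t_k}),\qquad \eta_k:=\max_{t_k\le t\le t_{k+1}}\|\hat U^t-\hat U^{t_k}\|_\cH,\qquad e_k:=\max_{t_k\le t<t_{k+1}}\max_i\big|(\hat U_i^{t_k}-U_i)'(\xi^t_{m(i)})\big|.
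\]
The planned path sweeps an interval. In each window, either the inputs follow it and the ratings are informative, or $\eta_k$ is large. The upper bounds come from showing that each alternative can accompany a large $e_k$ only a limited number of times.

\begin{lemma}\label{le:sens}
Let $g,g+D\in\cU$, $\bx=\bx^t(g)$ and $\bd=\bx^t(g+D)-\bx$. Then $\|\bd\|\le\|\nabla f_D(\bx)\|/\gamma\le C\|D\|_\cH$. Under Assumption~\ref{as:affine},
\begin{equation}\label{eq:second}
\|\bd+\bS(g,\bx)\nabla f_D(\bx)\|\le C(1+|g|_3)\|D\|_\cH^2 .
\end{equation}
\end{lemma}

\textit{Proof.} Adding the two optimality conditions and using strong convexity gives $\gamma\|\bd\|^2\le-\langle\nabla f_D(\bx),\bd\rangle$. Under Assumption~\ref{as:affine}, the conditions read $\bZ^\top\nabla f_g(\bx)=\bZ^\top\nabla f_{g+D}(\bx+\bd)=0$. Taylor's formula then yields
\[
\big\|\bZ^\top\big(\nabla^2f_g(\bx)\bd+\nabla f_D(\bx)\big)\big\|\le C\big(|g|_3\|\bd\|^2+|D|_2\|\bd\|\big).
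\]
Since $\bd\in\ker\bA$ and $\bZ^\top\nabla^2f_g\bZ\succeq\gamma\mathbf I$, this proves~\eqref{eq:second}. \hfill$\blacksquare$

Let $\Delta_i^t(x):=\sup_{g,\tilde g\in\cC^t}|g_i'(x)-\tilde g_i'(x)|$. This width is nonincreasing in $t$. A \emph{visit} of system $m$ to an interval is a period in which $x_m^t$ lies in that interval.

\begin{lemma}\label{le:conf}
Under Assumption~\ref{as:cost}, there is an event $\cE$ of probability at least $1-CT^{-5}$ on which $U\in\cC^{T+1}$ and the following hold for all $i$, $x$ and $t\le T$.

(a) $|\hat U^t|_r\le B\sqrt\ell$ and $|(\hat U_i^t-U_i)'(x)|\le\Delta_i^t(x)+2B\sqrt\ell\,T^{-2}$.

(b) Suppose that $r$ grid intervals lie within $(2r+1)h$ of $x$ and are separated by gaps of at least $h$. If each had at least $v\ge8\ell/p$ visits of system $m(i)$ before $t$, then $\Delta_i^t(x)\le C_1\sqrt\ell\,\big(h^{r-1}+1/(h\sqrt{pv})\big)$.

(c) Suppose that two grid intervals lie within $h$ of $x$ and are separated by a gap of at least $\rho$. If each had at least $v\ge8\ell/p$ such visits, then $\Delta_i^t(x)\le C\big(h+\sqrt\ell/(\rho\sqrt{pv})\big)$.
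\end{lemma}

\textit{Proof.} Visits are determined by the past. Hence the arrival indicators and noises along the successive visits to an interval are i.i.d. Apply the Gaussian and Chernoff bounds, with a union bound over $N$ users, at most $9T^4$ intervals and $T$ counts. Outside an event of probability $T^{-10}$, the profile $U$ passes all tests~\eqref{eq:test}, and $v\ge8\ell/p$ visits always produce at least $pv/2$ ratings. Also, $\Prob(|U|_r>B\sqrt\ell)\le2e^{-\ell}$. So $\Prob(U\notin\cC^{T+1})\le2T^{-10}$, and (a) follows for the spline.

For the posterior mean, Markov's inequality shows that, outside an event of probability $CT^{-5}$, for all $t$,
\[
\Prob(U\notin\cC^t\mid\cF_t)\le T^{-4},\qquad\E[\exp(|U|_r^2/B^2)\mid\cF_t]\le e^\ell .
\]
Jensen's inequality gives $\E[|U|_r^2\mid\cF_t]\le B^2\ell$. Now integrate $g_i'(x)-U_i'(x)$ over the posterior law of $g$. The part over $\cC^t$ is at most $\Delta_i^t(x)$ in absolute value. The rest is at most $2B\sqrt\ell\,T^{-2}$ by the Cauchy--Schwarz inequality. This proves (a).

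For (b) and (c), take $g,\tilde g\in\cC^t$ and let $\varphi=g_i-\tilde g_i$, shifted by the difference of their constants in~\eqref{eq:test}. By the intermediate value theorem, each of the intervals contains a point where $|\varphi|\le4\sigma\sqrt{\ell/(pv)}$. In (b), the Taylor polynomial of $\varphi$ of degree $r-1$ at $x$ is therefore at most $C\sqrt\ell\,(h^r+(pv)^{-1/2})$ in absolute value at $r$ points spaced at least $h$ apart. Lagrange interpolation bounds its derivative at $x$ by $C/h$ times that value. Claim (c) follows from the mean value theorem and $|\varphi''|\le L$. \hfill$\blacksquare$

\begin{lemma}\label{le:budget}
Under Assumptions~\ref{as:cost} and~\ref{as:move}, there are variables $\bar\eta_k\ge\eta_k$ with $\E[\mathbf 1_\cE\sum_k\bar\eta_k^2]\le C$ such that $\|\bx^t-\bxi^t\|\le C_2(\bar\eta_k+\bar\nu)$ throughout window $k$, and
\begin{equation}\label{eq:reduce}
\Reg_T\le CW\sum_k(e_k^2+\bar\eta_k^2)+CT\bar\nu^2+C|U|_1 .
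\end{equation}
Here $\bar\nu=0$ for update~\eqref{eq:exact} and $\bar\nu=\nu$ for update~\eqref{eq:pg}. For the posterior mean, also $\E\sum_k\eta_k^2\le C$.
\end{lemma}

\textit{Proof.} The posterior mean is a martingale in $\cH$. By Doob's inequality and orthogonality of increments,
\[
\E\sum_k\eta_k^2\le4\sum_k\E\|\hat U^{t_{k+1}}-\hat U^{t_k}\|_\cH^2\le4\E\|U\|_\cH^2\le C .
\]
For the spline, on $\cE$ we have $\hat U^t\in\cC^{t_k}$ for $t\ge t_k$. The minimum-norm property gives $\eta_k^2\le\|\hat U^{t_{k+1}}\|_\cH^2-\|\hat U^{t_k}\|_\cH^2$, and these terms sum to at most $\|U\|_\cH^2$.

For~\eqref{eq:exact}, take $\bar\eta_k=\eta_k$ and use Lemma~\ref{le:sens}. For~\eqref{eq:pg}, the projected step with gradient $\nabla f_{\hat U^{t_k}}$ fixes $\bxi^t$ and contracts with factor $\varrho:=1-\gamma/(2NL)$. Hence
\[
\|\bx^{t+1}-\bxi^{t+1}\|\le\varrho\|\bx^t-\bxi^t\|+C\eta_k+\nu
\]
for $t$ in window $k$, including its last period by Lemma~\ref{le:sens}. We may take $\bar\eta_k=\varrho^k+\sum_{j\le k}\varrho^{k-j}\eta_j$, whose squares sum to at most $C(1+\sum_k\eta_k^2)$.

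Lemma~\ref{le:sens} also gives $\|\bxi^t-\bx^{t*}\|\le Ce_k$. By~\eqref{eq:shape}, both $\|\bx^t-\bx^{t*}\|$ and $\|\nabla f_{U-\hat U^t}(\bx^t)\|$ are then at most $C\delta_k$, where $\delta_k:=e_k+\bar\eta_k+\bar\nu$. For~\eqref{eq:exact}, convexity and optimality yield
\[
f_U(\bx^t)-f_U(\bx^{t*})\le\langle\nabla f_{U-\hat U^t}(\bx^t),\bx^t-\bx^{t*}\rangle\le C\delta_k^2 .
\]
For~\eqref{eq:pg}, contraction gives $\|\bx^{t+1}-\bx^{t*}\|\le C\delta_k$. The projection inequality gives $\langle\nabla f_{\hat U^t}(\bx^t),\bx^{t+1}-\bx^{t*}\rangle\le NL\|\bx^{t+1}-\bx^t\|\,\|\bx^{t+1}-\bx^{t*}\|$. Therefore $f_U(\bx^{t+1})-f_U(\bx^{t*})\le C\delta_k^2$. Shifting the time index in the sum costs $f_U(\bx^1)-f_U(\bx^{T+1})\le C|U|_1$. \hfill$\blacksquare$

\subsubsection{Proof of Theorem~\ref{th:main}}

Always $\Reg_T\le CT|U|_1$. We may thus assume that $T$ is large, $pT\ge1$ and $s\ge T^{-1/3}$. The complement of $\cE$ contributes at most $C$, by the Cauchy--Schwarz inequality. By~\eqref{eq:reduce}, it remains to bound $W\sum_ke_k^2$ on $\cE$.

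For a power of two $\epsilon$, say that window $k$ has \emph{level} $\epsilon$ if $\epsilon<e_k\le2\epsilon$. We have $e_k\le2B\sqrt\ell$, and levels below $1/T$ are negligible. This leaves $O(\ell)$ levels. Fix one. Let $h$ be the largest power of two such that
\[
h\le s/(4r)\quad\text{and}\quad C_1\sqrt\ell\,h^{r-1}\le\epsilon/4 .
\]
Call the level \emph{coarse} if $h>s/(8r)$, and \emph{fine} otherwise. At a fine level,
\begin{equation}\label{eq:fine}
\epsilon\le C\sqrt\ell\,h^{r-1}\le C\sqrt\ell\,h .
\end{equation}
Take $C_2\ge1$ and put $h_0:=\max\{8C_2\nu,(pT)^{-1/(2r+1+\theta)}\}$. Fine levels with $h<h_0$ contribute at most $C\ell Th_0^{2r-2}=\tO(\mathcal R)$ in total. At all other levels $h\ge8C_2\nu$; for coarse levels this holds because $s\ge\nu W/\kappa$ and $W$ is large. At these levels, the \emph{cells} $[jh,(j+1)h]$ are grid intervals.

Call a window of level $\epsilon$ \emph{disturbed} if $C_2\bar\eta_k>h/8$, and \emph{calm} otherwise. The disturbed windows contribute at most
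\begin{equation}\label{eq:dist}
CW(\epsilon/h)^2\sum_k\bar\eta_k^2 .
\end{equation}
In expectation, this is $\tO(W)$ at a fine level and at most $CW\epsilon^2/s^2$ at a coarse level.

In a calm window, $\|\bx^t-\bxi^t\|\le h/4$. Define the \emph{range} of system $m$ as the interval between the extremes of $\xi_m^t$ in the window. The planned path spends at least $h/(4\nu)$ periods in the middle half of every cell contained in the range. Each such cell therefore receives at least that many visits.

The range has length at least $4rh$. So each of its points is within $h$ of a \emph{block} of $2r$ consecutive cells contained in it. Suppose that a block was contained in the range of system $m$ in
\[
q:=\big\lceil C\ell^2\nu/(p\epsilon^2h^3)\big\rceil
\]
calm windows, with $C$ large. Apply Lemma~\ref{le:conf}(b) to its alternate cells, with $v=qh/(4\nu)$. From then on, $\Delta_i^t\le\epsilon/2$ within $h$ of the block, for all users of that system. By Lemma~\ref{le:conf}(a), their slope errors there are at most $\epsilon$.

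Charge each calm window to a system attaining $e_k$, and to a block in its range within $h$ of the point of attainment. No such pair is charged more than $q$ times. Hence there are at most $Mq/h$ calm windows. Since $\nu W\le\kappa s$, they contribute at most
\begin{equation}\label{eq:calm}
CW\epsilon^2/h+C\ell^2s/(ph^4).
\end{equation}
At a coarse level this is $\tO(W/s+1/(ps^3))$. At a fine level it is $\tO(W+1/(ph_0^4))$, which is $\tO(W+\mathcal R)$ if $\theta=1$.

If $\theta=0$, we improve the count at fine levels. The true optimizer then has the same range in every window. In a window of level $\epsilon$, the endpoints of each planned range are within $C\epsilon$ of the true ones. By~\eqref{eq:fine}, the set of cells contained in the range takes at most $C(1+\epsilon/h)^2\le C\ell$ values. Group the calm windows by the system attaining $e_k$ and by this set. Once a group has $q$ members, all its blocks have been covered $q$ times, so it gains no further member. There are thus at most $C\ell q$ calm windows, and they contribute $\tO(W+1/(ph_0^3))=\tO(W+\mathcal R)$.

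Summing over the levels proves the theorem. \hfill$\blacksquare$

\subsubsection{Proof of Theorem~\ref{th:speed}}

Here $W/s\le\kappa/\nu$ and $1/(ps^3)\le1/\nu$. The only term of the previous proof that can exceed $\tO(1/\nu+\mathcal R)$ is therefore~\eqref{eq:dist}, at levels $\epsilon\ge s/c_1$. The small constant $c_1$ is fixed below. We count the windows at such a level differently, using the fact that a martingale cannot cancel a drift in expectation. Put $h:=c_1\epsilon\ge s$ and fix a system $m$.

In window $k$, use the planned path to choose $\lceil s/(4\nu)\rceil$ periods in which $\xi_m^t$ is within $s/4$ of its maximum, and as many in which it is within $s/4$ of its minimum. Let $G_k$ be the average of $x_m^t$ over the first set minus its average over the second. Call the window a \emph{success} if $G_k\ge s/8$ and $\eta_k\le h$.

Write $\E_k$ and $\Prob_k$ for conditioning on $\cF_{t_k}$, and suppose that $|\hat U^{t_k}|_r\le B\sqrt\ell$. The linear term in~\eqref{eq:second} has conditional mean zero, so
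\[
\E_kG_k\ge s/2-C\sqrt\ell\,\E_k\eta_k^2 .
\]
On the other hand, $G_k\le\kappa s+C\eta_k\le C\max\{h,\eta_k\}$, so
\[
\E_kG_k\le s/8+Ch\,\Prob_k(\text{success})+C\,\E_k\eta_k^2/h .
\]
Together these give
\begin{equation}\label{eq:hazard}
s\le Ch\,\Prob_k(\text{success})+C(\sqrt\ell+1/h)\,\E_k\eta_k^2 .
\end{equation}

Partition $[0,1]$ into at most $1+1/h$ bins of length at most $h$. Let $A_{k,m}\in\cF_{t_k}$ be the event that $|\hat U^{t_k}|_r\le B\sqrt\ell$ and that no earlier success started in the bin of $\xi_m^{t_k}$. Each bin has at most one first success. Summing~\eqref{eq:hazard} over these events gives
\begin{equation}\label{eq:count}
\sum_k\Prob(A_{k,m})\le C(\sqrt\ell+1/h)/s .
\end{equation}

Next we show that, on $\cE$, one success determines the slope near its bin. Let $\mu$ be a median of the inputs in the chosen periods of a success. Their mean absolute deviation from $\mu$ is at least $s/16$. By symmetry, assume that the mean of $(x_m^t-\mu)^+$ is at least $s/32$. Then, for some $\rho\in[s/128,1]$, a fraction at least $(s/(128\rho))^2$ of these inputs are at least $\mu+\rho$. Otherwise, integrating the tail would bound that mean by $s/64$. At least half of the inputs are at most $\mu$.

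Enclose these two groups in the smallest possible grid intervals. The intervals have a gap of at least $\rho/2$ and lie within $Ch$ of the bin. Each has at least $cs^3/(\nu\rho^2)\ge8\ell/p$ visits. A later planned path that starts in the same bin stays within $\kappa s\le\kappa h$ of it. Along that path, Lemma~\ref{le:conf}(c) gives, for the users of system $m$,
\[
\Delta_i^t\le Ch+C\sqrt{\ell\nu/(ps^3)}\le Ch\le\epsilon/2 ,
\]
provided $c_1$ is small.

On $\cE$, a window of level $\epsilon$ therefore satisfies $A_{k,m}$ for some $m$. By~\eqref{eq:count}, the expected contribution of the level is at most $CW\epsilon^2(\sqrt\ell+1/\epsilon)/s=\tO(W/s)=\tO(1/\nu)$. \hfill$\blacksquare$

\subsubsection{Proof of Theorem~\ref{th:trap}}

In this proof, constants may depend on the model at time $1$ and on $\alpha$. Write $U$ for $U_1$, and put $x_0:=x_1^1$ and $v_0:=\Var(U'(x_0))$. The moment condition forces $\beta>0$, so $v_0>0$ and the first row of $\bZ$ is nonzero. Let $a>0$ be small, and fix $t$ with $\sum_{\tau<t}\nu_\tau^\alpha\le a^4$. We will show that a covariance, which controls the response to the next rating, obeys a stable random recursion.

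\emph{Step 1: notation.} Condition on the times $\tau_1<\dots<\tau_n<t$ of the ratings of user $1$, and set $\tau_{n+1}:=t$. Assume $n\ge1$; the case $n=0$ is covered in Step~5. Let $y_j:=x_1^{\tau_j}$, let $\bar y_j$ be the mean of $y_1,\dots,y_j$, and let $\E_j$ denote conditioning on the differences of the first $j$ ratings. Thus $\E_1$ is the prior expectation. For $1\le j\le n$, define
\begin{gather*}
u_j:=y_{j+1}-\bar y_j,\qquad q_j:=\frac1j\sum_{l\le j}(y_l-\bar y_j)^2\le\frac1j\sum_{l<j}u_l^2,\qquad w_j:=|u_j|+q_j,\qquad \iota_j:=\sum_{\tau_j\le\tau<\tau_{j+1}}\nu_\tau,\\
X_j:=U'(y_{j+1}),\qquad R_j:=U(y_{j+1})-\frac1j\sum_{l\le j}U(y_l),\qquad \chi_j:=\Cov_j(X_j,R_j).
\end{gather*}
Then $\sum_j\iota_j\le\sum_j\iota_j^\alpha\le a^4$. By~\eqref{eq:shape},
\begin{equation}\label{eq:R}
|R_j-X_ju_j|\le L(u_j^2+q_j).
\end{equation}
Call the index $j$ \emph{good} if the following three conditions hold:
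\begin{itemize}
\item[(G1)] $\sum_{l\le j}u_l^2\le a^2$;
\item[(G2)] $\E_j\exp(|U|_r^2/B^2)\le20$;
\item[(G3)] $\|\E_jU-\E U\|_\cH+|\E_j[U'(x_0)^2]-\E[U'(x_0)^2]|\le\sqrt a$.
\end{itemize}
Let $J$ be the first index that is not good, or $n$ if all are good.

At a good index, $q_j\le a^2/j$. Also $|y_{j+1}-x_0|\le3a$, because $\bar y_j=y_1+\sum_{l<j}u_l/(l+1)$. Hence $|\Var_jX_j-v_0|\le C\sqrt a$. Lemma~\ref{le:sens} gives $\|\bx^{\tau_{j+1}}-\bx^1\|\le C\sqrt a$. So the current sensitivity $S_j:=S_{11}(\hat U^{\tau_{j+1}},\bx^{\tau_{j+1}})$ is within $C\sqrt a$ of its initial value. With $\beta_j:=S_j\Var_j(X_j)/\sigma$, and using~\eqref{eq:R}, we obtain
\begin{equation}\label{eq:good}
|\beta_j-\beta|\le C\sqrt a,\qquad |\chi_j|\le Cw_j\le Ca,\qquad w_j\le C(|\chi_j|+q_j).
\end{equation}

\emph{Step 2: one posterior update.} Let $j<J$. Below, $O(w)$ denotes a variable whose conditional $L^k$ norm is at most $Cw$. Any fixed $k$ is allowed once $a$ is small, so products are handled by H\"older's inequality.

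Put $\lambda_j:=\sqrt{j/(j+1)}$. The new information is rating $j+1$ minus the mean of the earlier ratings. After scaling and centering, it equals
\[
o=\Lambda+\zeta,\qquad\text{where }\Lambda:=\lambda_j(R_j-\E_jR_j)/\sigma .
\]
Here $\zeta$ is standard normal and independent of $U$ and of the past, because successive contrasts of this form are orthonormal. By~\eqref{eq:R} and (G2), $|\Lambda|\le Cw_j(1+|U|_r)$.

For a given value of $o$, the update multiplies the posterior by $e^{\Lambda o-\Lambda^2/2}$ and normalizes. We have
\[
\big|e^{\Lambda o-\Lambda^2/2}-1-\Lambda o\big|\le\Lambda^2(1+o^2)\exp\big(Cw_j(1+|U|_r^2+o^2)\big).
\]
By (G2), the normalizing constant is $1+O(w_j^2)$. It is at least $1/2$ by Jensen's inequality. Consequently, let $Y$ be a real or $\cH$-valued function of $U$, chosen using the past, with norm at most $C(1+|U|_r)^2$. Then
\begin{equation}\label{eq:update}
\E_{j+1}Y-\E_jY=\frac{\lambda_j}\sigma\Cov_j(Y,R_j)\,\zeta+O(w_j^2)=O(w_j).
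\end{equation}

\emph{Step 3: the recursion.} Apply~\eqref{eq:update} to $U$ and to $X_j$, and insert the result in~\eqref{eq:second}. The motion of the constraints adds at most $\iota_{j+1}$. Therefore
\begin{equation}\label{eq:d}
d_j:=y_{j+2}-y_{j+1}=-\frac{\lambda_jS_j}\sigma\chi_j\zeta+O(w_j^2+\iota_{j+1})=O(w_j+\iota_{j+1}).
\end{equation}
From the definitions and~\eqref{eq:shape},
\[
|X_{j+1}-X_j|\le L|d_j|,\qquad |R_{j+1}-\lambda_j^2R_j-X_jd_j|\le Ld_j^2 .
\]
Applying~\eqref{eq:update} to $X_j$, $X_j^2$, $R_j/w_j$ and $X_jR_j/w_j$ gives
\[
\Cov_{j+1}(X_j,R_j)=\chi_j+O(w_j^2),\qquad\Var_{j+1}X_j=\Var_jX_j+O(w_j).
\]
(If $w_j=0$, the posterior does not change.) Combining these relations,
\begin{equation}\label{eq:kesten}
\chi_{j+1}=\lambda_j^2\chi_j+d_j\Var_jX_j+O(w_j^2+\iota_{j+1})=\lambda_j(\lambda_j-\beta_j\zeta)\chi_j+O(w_j^2+\iota_{j+1}).
\end{equation}

The variable $|b-\beta_j\zeta|$ is stochastically increasing in $b\ge0$. By~\eqref{eq:good} and the moment condition, the multiplier in~\eqref{eq:kesten} therefore has $\alpha$th absolute moment at most $1-2c_2$, for some $c_2>0$ and all small $a$. Moreover, $w_j^{2\alpha}\le C(a^\alpha|\chi_j|^\alpha+q_j^{2\alpha})$. Subadditivity of $|\cdot|^\alpha$ now yields
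\begin{equation}\label{eq:drift}
\E_j|\chi_{j+1}|^\alpha\le(1-c_2)|\chi_j|^\alpha+Cq_j^{2\alpha}+C\iota_{j+1}^\alpha .
\end{equation}

\emph{Step 4: all indices are likely to be good.} The first rating does not change the estimate, so $|u_1|\le\iota_1$ and $|\chi_1|\le C\iota_1$. Since $2\alpha>1$, we have $\sum_{j<J}q_j^{2\alpha}\le Ca^{4\alpha}$. Summing~\eqref{eq:drift} gives $\E\sum_{j\le J}|\chi_j|^\alpha\le Ca^{4\alpha}$. By~\eqref{eq:good},
\[
\E\sum_{j<J}w_j^2\le C(a^{2-\alpha}a^{4\alpha}+a^4)\le Ca^3 .
\]
Because $u_{j+1}=\lambda_j^2u_j+d_j$, equation~\eqref{eq:d} gives $\E\sum_{j\le J}u_j^2\le Ca^3$. So (G1) fails at $J$ with probability at most $Ca$. By~\eqref{eq:update}, the two martingales in (G3), stopped at $J$, have second moments at most $Ca^3$. So (G3) fails at $J$ with probability at most $Ca^2$. By Doob's inequality, (G2) ever fails with probability at most $1/10$. For small $a$, the index $n$ is therefore good with probability at least $1/2$.

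\emph{Step 5: the regret.} If $n$ is good, then $\Var(U'(x_1^t)\mid\cF_t)\ge v_0/2$. The same holds if $n=0$, since then $|x_1^t-x_0|\le a^4$. Return to writing $U$ for the whole profile. The optimality conditions give
\[
\bZ^\top\nabla f_{U-\hat U^t}(\bx^t)=\bZ^\top\big(\nabla f_U(\bx^t)-\nabla f_U(\bx^{t*})\big).
\]
Only the first coordinate of $\nabla f_{U-\hat U^t}$ is nonzero, so $\|\bx^t-\bx^{t*}\|\ge c|(U_1-\hat U_1^t)'(x_1^t)|$. By strong convexity, the regret in period $t$ is at least $\frac\gamma2\|\bx^t-\bx^{t*}\|^2$. Its expectation is thus at least a positive constant. The regret is nonnegative in every period, and summing over $t$ gives the last claim. \hfill$\blacksquare$

\subsubsection{Proof of Theorem~\ref{th:stone}}

Divide $[1/4,3/4]$ into $\lceil(pT)^{1/(2r+1)}\rceil$ cells of equal length $h$, with centers $\mu_j$. Then $hW\ge8$. Fix a smooth $\psi$ supported in $(-1/2,1/2)$, with $\psi(x)=x$ for $|x|\le1/4$. For independent uniform signs $\omega_j$, let
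\[
U_1(x)=\frac{x^2}2+\epsilon h^r\sum_j\omega_j\,\psi\Big(\frac{x-\mu_j}h\Big).
\]
For a small constant $\epsilon$, this function lies in $\cU_1$ and $|U|_r\le2$.

For each $j$, at least $hT/8$ periods have $|b^t/2-\mu_j|\le h/8$. In those periods, $x_1^{t*}=(b^t-\epsilon h^{r-1}\omega_j)/2$. Let $\delta_j(\omega)$ be the total variation distance between the laws of the history under $\omega$ and under $\omega$ with its $j$th sign flipped. In each such period, the two values of $\E(x_1^t-x_1^{t*})^2$ sum to at least $\frac12\epsilon^2h^{2r-2}(1-\delta_j(\omega))$.

The Kullback--Leibler divergence between these laws is at most $C\epsilon^2h^{2r}$ times the expected number of ratings in cell $j$. Its average over $j$ is at most $C\epsilon^2h^{2r+1}pT\le C\epsilon^2$. By Pinsker's inequality, the average of $\delta_j(\omega)$ is at most $1/2$ for small $\epsilon$. Summing over cells and periods, and using strong convexity, gives $\E[\Reg_T]\ge cTh^{2r-2}$. \hfill$\blacksquare$

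\section{Application to Demand Response}

The case study of~\cite{osd} asks an aggregation of devices to follow a power reference within a tolerance. With normalized ranges and a fixed tolerance $\delta$, the feasible set is
\[
\cK^t=\{\bx\in[0,1]^M:|\mathbf 1^\top\bx-b^t|\le\delta\},
\]
where $b^t$ is the reference minus the uncontrolled load. Assumption~\ref{as:move} can be checked from $b^t$ alone, provided that no admissible profile saturates a device.

Indeed, the optimal total is the projection of the users' preferred total onto $[b^t-\delta,b^t+\delta]$, and every optimal input is nondecreasing in the total. So part (i) holds with $\nu=\max_t|b^{t+1}-b^t|$. A change of the total is shared in inverse proportion to the devices' curvatures, which lie in $[\gamma,NL]$. If $b^t$ spans at least $\Sigma>2\delta$ in each window, part (ii) holds with $s=\gamma(\Sigma-2\delta)/(MNL)$.

For an explicit example, take the two-system network with an unknown baseline, and use the squared exponential GP conditioned on $\cU_1$. This event has positive probability, because the GP has full support in $C^2[0,1]$. We have $S_{11}\le2/3$ and $0<\Var(U_1'(x))\le1/64$. Hence $0<\beta\le1/(96\sigma)$, which is below $1/5$ for every $\sigma\ge0.06$. Fix such a $\sigma$ and any $p$, and use update~\eqref{eq:exact}.

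\noindent$\bullet$ For a triangular reference with $\Phi^T\asymp T^\phi$ and $0<\phi<1$, Theorems~\ref{th:main} and~\ref{th:trap} give
\[
c\,(T/\Phi^T)^{0.999}\le\E[\Reg_T]\le(T/\Phi^T)^{1+o(1)} .
\]

\noindent$\bullet$ For $b^t=1+\epsilon t^{-0.1}-\epsilon$ with $\epsilon>0$ small, the sum $\sum_t\nu_t^{0.999}$ is small. By Theorem~\ref{th:trap}, the expected regret is linear in $T$. This happens although the path length is bounded and the squared deviations of $b^1,\dots,b^T$ from their mean sum to order $T^{0.8}$.

\section{Conclusions}

We have bounded the regret of concurrent learning and optimization without assuming that the learning succeeds. Under steady motion of the optimizers, the price of never exploring is at most of order $T/\Phi^T$, up to logarithms and the term $\mathcal R$. The posterior mean can pay nearly all of this price, because its updates cancel slow excitation.

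Several questions remain. Theorem~\ref{th:trap} treats one uncertain user with an unknown baseline, and it reaches exponents close to one but not one. Several uncertain users might excite each other through the network. We have not shown that the statistical term is sharp for nonperiodic constraints, and we have not optimized the dependence on the number of users. Vector inputs would require sweeps in every direction and are not covered.

\begin{thebibliography}{99}
\bibitem{survey} A. Simonetto, E. Dall'Anese, S. Paternain, G. Leus, and G. B. Giannakis, ``Time-varying convex optimization: Time-structured algorithms and applications,'' \emph{Proc. IEEE}, 2020.
\bibitem{osd} A. M. Ospina, A. Simonetto, and E. Dall'Anese, ``Time-varying optimization of networked systems with human preferences,'' arXiv:2103.13470, 2021.
\bibitem{wb} X. Wang and J. O. Berger, ``Estimating shape constrained functions using Gaussian processes,'' \emph{SIAM/ASA J. Uncertain. Quantif.}, 2016.
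\bibitem{sdmb} A. Simonetto, E. Dall'Anese, J. Monteil, and A. Bernstein, ``Personalized optimization with user's feedback,'' \emph{Automatica}, 2021.
\bibitem{nsfn} I. Notarnicola, A. Simonetto, F. Farina, and G. Notarstefano, ``Distributed personalized gradient tracking with convex parametric models,'' \emph{IEEE Trans. Autom. Control}, 2023.
\bibitem{alpt} A. Akhavan, K. Lounici, M. Pontil, and A. B. Tsybakov, ``A conversion theorem and minimax optimality for continuum contextual bandits,'' arXiv:2406.05714, 2024.
\bibitem{shamir} O. Shamir, ``On the complexity of bandit and derivative-free stochastic convex optimization,'' in \emph{Proc. COLT}, 2013.
\bibitem{lr} T. L. Lai and H. Robbins, ``Iterated least squares in multiperiod control,'' \emph{Adv. Appl. Math.}, 1982.
\bibitem{kz} N. B. Keskin and A. Zeevi, ``On incomplete learning and certainty-equivalence control,'' \emph{Oper. Res.}, 2018.
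\bibitem{bbk} H. Bastani, M. Bayati, and K. Khosravi, ``Mostly exploration-free algorithms for contextual bandits,'' \emph{Manage. Sci.}, 2021.
\bibitem{kannan} S. Kannan, J. Morgenstern, A. Roth, B. Waggoner, and Z. S. Wu, ``A smoothed analysis of the greedy algorithm for the linear contextual bandit problem,'' in \emph{Proc. NeurIPS}, 2018.
\bibitem{sxz} A. Slivkins, Y. Xu, and S. Zuo, ``Greedy algorithm for structured bandits: A sharp characterization of asymptotic success/failure,'' arXiv preprint, 2025.
\bibitem{ek} D. Easley and N. M. Kiefer, ``Controlling a stochastic process with unknown parameters,'' \emph{Econometrica}, 1988.
\bibitem{abhj} P. Aghion, P. Bolton, C. Harris, and B. Jullien, ``Optimal learning by experimentation,'' \emph{Rev. Econ. Stud.}, 1991.
\bibitem{kumar} P. R. Kumar, ``Convergence of adaptive control schemes using least-squares parameter estimates,'' \emph{IEEE Trans. Autom. Control}, 1990.
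\bibitem{dumbgen} L. D\"umbgen, ``Optimal confidence bands for shape-restricted curves,'' \emph{Bernoulli}, 2003.
\bibitem{dkm} P. L. Davies, A. Kovac, and M. Meise, ``Nonparametric regression, confidence regions and regularization,'' \emph{Ann. Statist.}, 2009.
\bibitem{stone} C. J. Stone, ``Optimal global rates of convergence for nonparametric regression,'' \emph{Ann. Statist.}, 1982.
\bibitem{kesten} H. Kesten, ``Random difference equations and renewal theory for products of random matrices,'' \emph{Acta Math.}, 1973.
\bibitem{haberle} V. H\"aberle, A. Hauswirth, L. Ortmann, S. Bolognani, and F. D\"orfler, ``Non-convex feedback optimization with input and output constraints,'' \emph{IEEE Control Syst. Lett.}, 2021.
\end{thebibliography}

\end{document}
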